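# When Is Distributed ADMM Stable in Presence of Node Error?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed Alternating Direction Method of Multipliers (ADMM) with node error, each agent transmits a noisy copy of its estimate, and the noise does not decay. We determine when this algorithm is stable for arbitrary closed, proper and convex local objective functions. For uniform, Gaussian and similar noise, the expected error of the current iterate is bounded if and only if the solution set is nonempty and bounded. No smoothness, constraint qualification or Lagrange multiplier is needed. When a saddle point exists, the steady state optimality gap has a bound that does not depend on the objective functions. The mean squared error, in contrast, can diverge even if the solution is unique and the noise is bounded. Every moment above an explicit exponent of the network can diverge, and this exponent is below two on all trees other than stars. The upper bounds follow from a general theorem for noisy nonexpansive iterations in finite dimension, which turns time-averaged bounds into last-iterate bounds without a logarithmic loss.

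**Index Terms:** ADMM algorithm, consensus optimization, node error, stability, last iterate, steady state error.

## I. Introduction

Estimation, learning and control over networks often lead to the consensus problem

$$\min_{\tilde x\in\mathbb R^n}\ F(\tilde x)=\sum_{i=1}^N f_i(\tilde x),\tag{1}$$

in which only agent $i$ knows the convex function $f_i$. ADMM solves (1) through exchanges between neighbors, and it accommodates nonsmooth costs and private constraints [2], [3].

In practice these exchanges are quantized or otherwise perturbed. Summable errors do not affect convergence [4], but quantization error is not summable. Persistent errors are studied for least squares and averaging in [5], [6], and time-averaged bounds for convex costs appear in [7]. Majzoobi, Lahouti and Shah-Mansouri [1] bound the mean squared steady state error under node error for smooth and strongly convex costs. Their Theorem 4 further asserts that the error is bounded for all closed, proper and convex costs. That assertion is false, which leaves open the question of when the algorithm is stable.

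The difficulty is that the multipliers may wander to infinity while the estimates remain stable. The state then has no invariant distribution, so results which presuppose one [8] do not apply. The usual energy inequality controls only time averages. Without a multiplier, the noiseless analysis of [9] likewise controls objective values on average and along subsequences.

Passing from averages to the last iterate is an active subject. For noisy nonexpansive iterations, residual bounds are given in [10]. In the Euclidean case, [11] proves a mean squared residual of $O(\log^2k/\sqrt k)$, with a lower bound of order $\log k/\sqrt k$ in dimension $2k$. For the stochastic subgradient method, a logarithm can occur even in dimension one [12]. It is removed in fixed dimension in [13], for function values and i.i.d. convex Lipschitz losses. These results do not decide stability of ADMM. A factor growing with $k$ cannot be afforded, and a small residual does not place an estimate near the solution set.

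In this work, we prove a necessary and sufficient condition for stability (Theorem 1) and an error floor that is uniform over all convex problems with a saddle point (Theorem 2). We then show that the network topology limits which moments of the error can be bounded (Theorem 3). The first two results rest on a transfer principle (Theorem 4), which applies to any nonnegative error measure.

Section II presents the model. Section III states the results, Section IV evaluates them on special networks, and Section V concludes. Proofs are in the appendices.

## II. Preliminaries

The network $\mathcal G$ is connected, with $N\ge2$ nodes, $E$ edges and degrees $d_i$. Let $D$ be its degree matrix, $L$ its Laplacian and $Q=2D-L\succeq0$ its signless Laplacian, all acting blockwise on $x=(x_1;\dots;x_N)$. We write $L^+$ for the pseudoinverse of $L$ and $\lambda_{\max}$ for its largest eigenvalue.

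Let $f(x)=\sum_if_i(x_i)$ and $f^*=\inf F$. Let $\mathcal X$ be the set of vectors $(\tilde x;\dots;\tilde x)$ for which $\tilde x$ solves (1). A *saddle point* is a pair $x^*\in\ker L$, $\alpha^*\in\operatorname{ran}L$ with $-\alpha^*\in\partial f(x^*)$.

The noisy algorithm [1, Algorithm 2] has a parameter $c>0$ and a noise level $\sigma>0$. It starts from $\hat x^0=\alpha^0=0$ and iterates

$$
\begin{aligned}
&g^{k+1}:=cQ\hat x^k-\alpha^k-2cDx^{k+1}\in\partial f(x^{k+1}),\\
&\hat x^{k+1}=x^{k+1}+\sigma e^{k+1},\qquad \alpha^{k+1}=\alpha^k+cL\hat x^{k+1}.
\end{aligned}\tag{2}
$$

**Assumption 1.** The $f_i$ are closed, proper and convex, and their domains have a common point.

**Assumption 2.** The entries of $e^1,e^2,\dots$ are i.i.d. with mean zero, variance one and a moment generating function that is finite near zero.

**Assumption 3.** The law of an entry dominates a positive multiple of Lebesgue measure on some interval.

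Uniform noise, which is used in the experiments of [1], satisfies Assumptions 2 and 3. So do Gaussian and Laplace noise.

We rewrite (2) as a fixed-point iteration on $\mathcal H=\operatorname{ran}Q\times\operatorname{ran}L$. The *state* of a pair $(x,\alpha)$ with $\alpha\in\operatorname{ran}L$ is $(Q^{1/2}x,r)\in\mathcal H$, where $cL^{1/2}r=\alpha$. For $u=(v,r)\in\mathcal H$, let $X(u)$ be the unique $x$ with $c(Q^{1/2}v-L^{1/2}r-2Dx)\in\partial f(x)$. Put

$$Jx=(Q^{1/2}x,L^{1/2}x),\qquad Tu=(0,r)+JX(u).$$

The state $u^k$ of $(\hat x^k,\alpha^k)$ then satisfies $x^{k+1}=X(u^k)$ and

$$u^{k+1}=Tu^k+\sigma Je^{k+1}.\tag{3}$$

We write $\mathbb E_u$ for expectation when $u^0=u$. For $\alpha\in\operatorname{ran}L$, the augmented Lagrangian gap is

$$\mathcal E_\alpha(x)=f(x)-f^*+\langle\alpha,x\rangle+\tfrac c2x^TLx .$$

The following lemma is the standard contraction property of ADMM [3], [4], [9], in this notation.

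**Lemma 1.** Let Assumptions 1 and 2 hold.

(i) $T$ is firmly nonexpansive and $X$ is $\sqrt2$-Lipschitz. The fixed points of $T$ are the states of the saddle points.

(ii) Let $x^*\in\mathcal X$, let $\alpha\in\operatorname{ran}L$ be arbitrary, and let $\bar u$ be the state of $(x^*,\alpha)$. For all $u$ and $k$,

$$\|Tu-\bar u\|^2+\tfrac2c\,\mathcal E_\alpha(X(u))\le\|u-\bar u\|^2,\tag{4}$$

$$\frac2c\sum_{j<k}\mathbb E_u\,\mathcal E_\alpha(X(u^j))\le\|u-\bar u\|^2+4nEk\sigma^2.\tag{5}$$

*Proof:* See Appendix A.

## III. Stability of Distributed ADMM in Presence of Node Error

Our main result characterizes the problems on which the algorithm is stable.

**Theorem 1.** Let Assumptions 1–3 hold, and let $c>0$.

(a) If $\mathcal X$ is nonempty and bounded, then $\sup_k\mathbb E\|x^k\|<\infty$ for every $\sigma>0$. Moreover,

$$\lim_{\sigma\to0}\ \limsup_{k\to\infty}\ \mathbb E\operatorname{dist}(x^k,\mathcal X)=0 .$$

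(b) Otherwise, $\sup_k\|x^k\|=\infty$ almost surely, and

$$\liminf_{k\to\infty}k^{-1/2}\,\mathbb E\|x^k\|\ge\sigma/\sqrt{2\pi}.$$

*Proof:* See Appendix C.

**Remark 1.** Part (b) does not use Assumption 3. It contradicts [1, Theorem 4], for instance on every underdetermined least squares problem. The argument in [1] infers the convergence of $\sum_\ell\prod_{i\le\ell}(1+\delta^i)^{-1}$ from $\delta^i>0$ alone.

Even when the estimates drift along an unbounded solution set, their gap does not deteriorate.

**Theorem 2.** Let Assumptions 1–3 hold, let $(x^*,\alpha^*)$ be a saddle point, and put $R^2=x^{*T}Qx^*+c^{-2}\alpha^{*T}L^+\alpha^*$. For every $k\ge1$,

$$\frac c2\,\mathbb E\big[(x^{k+1})^TLx^{k+1}\big]\le\mathbb E\,\mathcal E_{\alpha^*}(x^{k+1})\le C\,c\sigma^2\Big(1+\frac{R^2}{k\sigma^2}\Big)^{nN+1}.$$

The constant $C$ depends only on $\mathcal G$, $n$ and the noise law. It does not depend on the $f_i$, $c$, $\sigma$ or $k$.

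*Proof:* See Appendix C.

**Remark 2.** After $R^2/\sigma^2$ iterations, the expected gap is $O(c\sigma^2)$ at every later iteration. This supports the observation in [1] that a smaller $c$ lowers the error floor. For a fixed problem and noise level, taking $c$ proportional to $K^{-1/2}$ gives an expected gap of $O(K^{-1/2})$ at iteration $K$.

The error measure of [1] is the mean square. Under a constraint qualification, a classical drift argument [14] bounds all moments.

**Proposition 1.** Let Assumptions 1 and 2 hold, and let $\mathcal X$ be nonempty and bounded. If the interiors of the domains of the $f_i$ have a common point, then $\sup_k\mathbb E\exp(\theta\|x^k\|)<\infty$ for some $\theta>0$.

*Proof:* See Appendix D.

Without this qualification, bounded noise can produce heavy tails. Define the network exponent

$$p_{\mathcal G}=1+\frac{\sum_id_i^2}{E\,\lambda_{\max}}.\tag{6}$$

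**Theorem 3.** Let the noise be bounded and satisfy Assumption 2. For every connected network, every $c>0$ and every $p>p_{\mathcal G}$, there are functions $f_i$ on $\mathbb R^{2N-1}$ satisfying Assumption 1 with the following properties. The unique solution is $0$, a saddle point exists, and for every $\sigma>0$,

$$\frac1K\sum_{k=1}^K\mathbb E\|x^k\|^p\longrightarrow\infty .$$

For $N=2$ this also holds with $p=p_{\mathcal G}=2$.

*Proof:* See Appendix E.

**Remark 3.** Section IV shows that $\inf_{\mathcal G}p_{\mathcal G}=1$. Hence Theorem 1(a) becomes false if the first moment is replaced by any moment of order $p>1$.

Theorems 1(a) and 2 are derived from the next result, which is not specific to ADMM.

**Theorem 4.** Consider (3) on a Euclidean space $\mathcal H$ of dimension $d$. Let $T$ be nonexpansive, let $J:\mathbb R^m\to\mathcal H$ be linear, and let the noise satisfy Assumptions 2 and 3. Put $\Gamma(u,e,e')=T(Tu+Je)+Je'$. Suppose that, for some point $\bar u$ and constant $\Lambda$:

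- **(H1)** $\|J\|\le\Lambda$, and $\|Tu-\bar u\|^2\le\|u-\bar u\|^2+\Lambda\sigma^2$ for all $u$.
- **(H2)** There are Borel maps $s=s(u,\zeta)$ and $s'=s'(u,\zeta,e)$, of norm at most $\Lambda\|\zeta\|$, such that $\Gamma(u,e+s,e'+s')=\Gamma(u+\zeta,e,e')$ for all $u,\zeta,e,e'$.

Let $h\ge0$ be a Borel function, let $k_0\ge0$, and suppose that

$$\sum_{j<k}\mathbb E_uh(u^j)\le\|u-\bar u\|^2+(k+k_0)\sigma^2\quad\text{for all }u\text{ and }k\ge1.\tag{7}$$

Then, for all $u$ and $k\ge1$,

$$\mathbb E_uh(u^k)\le C\sigma^2\Big(1+\frac{k_0}k\Big)\Big(1+\frac{\|u-\bar u\|^2}{k\sigma^2}\Big)^{(d+3)/2},$$

where $C$ depends only on $d$, $m$, $\Lambda$ and the noise law.

*Proof:* See Appendix B.

The idea is as follows. Inequality (7) provides one time $t\in[k/2,k]$ that is good for a whole grid of starting points. The noise makes nearby starting points almost indistinguishable, so $t$ is good for every starting point. In particular, it is good for the random point $u^{k-t}$.

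**Corollary 1.** Let $U$ be nonexpansive on $\mathbb R^d$, with a fixed point within distance $R>0$ of $u^0$. Under Assumptions 2 and 3, run $u^{k+1}=u^k+\eta(Uu^k-u^k+\sigma e^{k+1})$ with $\eta=R/(\sigma\sqrt K)\le1/2$. Then

$$\mathbb E\|u^K-Uu^K\|^2\le CR\sigma/\sqrt K,$$

where $C$ depends only on $d$ and the noise law.

*Proof:* Use Theorem 4 with $T=(1-\eta)I+\eta U$, $J=I$, noise level $\eta\sigma$, and the fixed point as $\bar u$. Condition (H2) holds with $s=T(u+\zeta)-Tu$ and $s'=0$. The inequality $\|Tu-\bar u\|^2\le\|u-\bar u\|^2-\eta(1-\eta)\|u-Uu\|^2$ gives (H1), and it gives (7) for $h(u)=\frac{\eta}{2d}\|u-Uu\|^2$ and $k_0=0$. ∎

## IV. Evaluation on Special Networks

The exponent (6) can be evaluated without simulation.

| Network | $p_{\mathcal G}$ |
|---|---|
| Complete graph | $3-2/N$ |
| Star, or regular bipartite graph | $2$ |
| Any tree other than a star | less than $2$ |
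| One node of degree $\Delta$, all others of degree at most two, $E\ge\Delta^2$ | at most $1+5/\Delta$ |

The first two rows follow by substitution. The last follows from $\sum_id_i^2\le\Delta^2+4E$ and the standard bound $\lambda_{\max}\ge\max_id_i+1$. The same bound gives $p_{\mathcal G}<3$, so the third moment can diverge on every network.

For the third row, let $M$ be the unsigned incidence matrix of a bipartite graph. Then $L$ is similar to $MM^T$, so

$$\lambda_{\max}\ge\|M\mathbf 1\|^2/E=\sum_id_i^2/E .$$

Equality requires $\mathbf 1$ to be an eigenvector of $M^TM$, which means that $d_i+d_j$ is constant over the edges. On all other bipartite networks $p_{\mathcal G}<2$, and the mean squared error can diverge. These include all trees other than stars, and all square grids of side at least three.

## V. Conclusions

Under persistent node error, distributed ADMM is stable in the mean exactly when the solution set is nonempty and bounded. When a saddle point exists, its error floor is uniform over convex objectives. Mean square stability is a strictly stronger property and can fail on two nodes.

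Three questions remain open. First, our proof gives a constant that is at least exponential in the dimension, and its true growth is unknown. Second, for noise violating Assumption 3, our argument bounds only the time averages in Theorems 1(a) and 2. Third, we have not shown that all moments of order $1<p<p_{\mathcal G}$ are bounded, although we conjecture that they are.

## Appendix A: Proof of Lemma 1

Write $x=X(u)$ and $Tu=(v^+,r^+)$. Since $2D=Q+L$, the subgradient defining $x$ is

$$g=c\big[Q^{1/2}(v-v^+)-L^{1/2}r^+\big],\qquad Q^{1/2}x=v^+,\qquad L^{1/2}x=r^+-r .$$

For two states $u,u'$ this gives

$$\langle(u-Tu)-(u'-Tu'),\,Tu-Tu'\rangle=c^{-1}\langle g-g',x-x'\rangle\ge0,$$

which is firm nonexpansiveness. Also, $\sqrt2\|x-x'\|\le\|J(x-x')\|\le2\|u-u'\|$. The equation $Tu=u$ means $Lx=0$ and $v=Q^{1/2}x$, and then $g=-cL^{1/2}r$. Conversely, substitution shows that the state of a saddle point is fixed.

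For (ii), the same identities give $c\langle u-Tu,Tu-\bar u\rangle=\langle g,x-x^*\rangle+\langle\alpha,x\rangle$. Expand $\|u-\bar u\|^2$ around $Tu$, and use $\langle g,x-x^*\rangle\ge f(x)-f^*$ and $\|u-Tu\|^2\ge x^TLx$. This yields (4). Since $\mathbb E\|Je\|^2=2\operatorname{tr}D=4nE$, summation yields (5). ∎

## Appendix B: Proof of Theorem 4

The hypotheses are preserved by the substitution $u\mapsto(u-\bar u)/\sigma$, $h\mapsto h/\sigma^2$. We therefore take $\bar u=0$, $\sigma=1$ and $\mathcal H=\mathbb R^d$. Write

$$P^j\phi(u)=\mathbb E_u\phi(u^j),\qquad\omega_k(u)=(1+\|u\|^2/k)^{1/2}.$$

Constants $C$ depend only on the quantities listed in the theorem.

**Step 1: moments.** Fix $q\ge2$ and let $W=\omega_k^q$. By (H1), $W(Tu)\le(1+\Lambda/k)^{q/2}W(u)$. Moreover, $\|\nabla^2W\|\le q^2W/k$ and $W(y+\xi)\le W(y)(1+\|\xi\|)^q$. The noise is centered, so Taylor's formula gives $PW\le(1+C_q/k)W$. Hence, with a new constant,

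$$P^j\omega_k^q\le C_q\,\omega_k^q\qquad(0\le j\le k).\tag{8}$$

**Step 2: smoothing.** We claim that, for Borel $\phi\ge0$ of polynomial growth and $j\ge1$,

$$|P^j\phi(y)-P^j\phi(z)|\le C\,\frac{1+\|y-z\|}{\sqrt j}\,\big(P^j\phi^2(y)+P^j\phi^2(z)\big)^{1/2}.\tag{9}$$

We merge two trajectories by small shifts of the noise. This device comes from [15], [16], and a two-step version for ADMM appears in [17].

By Assumption 3, a noise vector can be generated by tossing a coin. With some probability $\vartheta>0$, the vector is drawn from a density $\chi^2$, where $\chi\ge0$ is smooth and compactly supported. Otherwise it is drawn from a second law.

Group the first $2\lfloor j/2\rfloor$ steps into consecutive pairs. Call a pair *good* if both of its steps use $\chi^2$, and let $G$ be the number of good pairs. Condition on the coins and on all noise outside the good pairs. The remaining vectors $\varepsilon=(\varepsilon_1,\dots,\varepsilon_{2G})$ have density $p(\varepsilon)=\prod_i\chi^2(\varepsilon_i)$. Let $\Phi_y(\varepsilon)$ and $\Phi_z(\varepsilon)$ be the values of $\phi(u^j)$ for the starting points $y$ and $z$.

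Suppose $G\ge1$. Run the trajectory from $z$ with $\varepsilon$, and the trajectory from $y$ with a modified sequence $\Theta(\varepsilon)$, defined as follows. At the start of a good pair, let $y',z'$ be the current states. Let $\zeta$ point from $y'$ to $z'$, with length $\min\{\|y'-z'\|,\|y-z\|/G\}$. Apply the two shifts of (H2), with $u=y'$, to this pair.

By nonexpansiveness, each good pair reduces the distance by at least $\|\zeta\|$, and no other step increases it. The trajectories therefore end at the same point, so $\Phi_y\circ\Theta=\Phi_z$.

The map has the triangular form $\Theta(\varepsilon)_i=\varepsilon_i+s_i(\varepsilon_1,\dots,\varepsilon_{i-1})$, with $\|s_i\|\le\Lambda\|y-z\|/G$. By Fubini's theorem, it preserves Lebesgue measure. For every $s$,

$$\int\chi(e)\chi(e+s)\,de\ge1-\tfrac12\|s\|^2\|\nabla\chi\|_{L^2}^2 .$$

Integrating from the last variable to the first, we obtain

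$$\int\sqrt{p\cdot(p\circ\Theta)}\ge\big(1-C\|y-z\|^2/G^2\big)_+^{2G}\ge1-2C\|y-z\|^2/G .$$

Thus $\|\sqrt{p\circ\Theta}-\sqrt p\|_{L^2}\le C\|y-z\|/\sqrt G$. Since $\int(\Phi_y-\Phi_z)p=\int\Phi_z\,(p\circ\Theta-p)$, the Cauchy–Schwarz inequality gives

$$\Big|\int(\Phi_y-\Phi_z)p\Big|\le C\,\frac{1+\|y-z\|}{\sqrt{G+1}}\Big(\int(\Phi_y^2+\Phi_z^2)p\Big)^{1/2}.$$

This bound is trivially valid when $G=0$. Since $G$ is binomial, $\mathbb E(G+1)^{-1}\le2/(j\vartheta^2)$. Removing the conditioning and applying Cauchy–Schwarz again proves (9).

**Step 3: one good time for all starting points.** Put $\phi_t=P^th$, $b_k=1+k_0/k$, and

$$M_k=\sup_u\frac{\phi_k(u)}{b_k\,\omega_k(u)^{d+3}}.$$

We must show that $M_k\le C$. By (7),

$$\sum_{t\le k}\phi_t\le2k\,b_k\,\omega_k^2,\tag{10}$$

and in particular $M_k\le2k$.

Let $0<\epsilon\le1/2$ and $k\ge\epsilon^{-2}$. The constants below do not depend on $\epsilon$. Consider the grid $\mathcal Z=\epsilon\sqrt{k/d}\,\mathbb Z^d$. By (10),

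$$\sum_{t\le k}\sum_{z\in\mathcal Z}\frac{\phi_t(z)}{\omega_k(z)^{d+3}}\le2kb_k\sum_{z\in\mathcal Z}\omega_k(z)^{-d-1}\le Ckb_k\epsilon^{-d}.$$

Hence there is an integer $t\in[k/2,k]$ such that

$$\phi_t(z)\le Cb_k\epsilon^{-d}\omega_k(z)^{d+3}\quad\text{for every }z\in\mathcal Z.\tag{11}$$

Let $l=\lfloor k/4\rfloor\ge k/8$. Then $\phi_l\le CM_lb_k\omega_k^{d+3}$, and $\phi_t=P^{t-l}\phi_l$ with $k/4\le t-l\le k$. Given any $y$, choose $z\in\mathcal Z$ with $\|y-z\|\le\epsilon\sqrt k$, so that $\omega_k(z)\le2\omega_k(y)$. By (9) and (8),

$$|\phi_t(y)-\phi_t(z)|\le C\epsilon M_lb_k\,\omega_k(y)^{d+3}.$$

Together with (11), this gives $\phi_t\le C(\epsilon^{-d}+\epsilon M_l)b_k\omega_k^{d+3}$ everywhere. Apply $P^{k-t}$ and use (8) to obtain

$$M_k\le C_1\big(\epsilon^{-d}+\epsilon M_{\lfloor k/4\rfloor}\big).$$

Fix $\epsilon$ so that $C_1\epsilon\le1/2$. Induction on $k$ yields $M_k\le\max\{2\epsilon^{-2},2C_1\epsilon^{-d}\}$. ∎

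## Appendix C: Proofs of Theorems 1 and 2

**Verification of (H2).** Let $u=(v,r)$. The vectors transmitted in two steps are $w=X(u)+e$ and $w'=X(Tu+Je)+e'$, and

$$\Gamma(u,e,e')=\big(Q^{1/2}w',\ r+L^{1/2}(w+w')\big).$$

For $\zeta=(\zeta_v,\zeta_r)\in\mathcal H$, choose

$$s=X(u+\zeta)-X(u)+(L^+)^{1/2}\zeta_r,$$

$$s'=X\big(T(u+\zeta)+Je\big)-X\big(Tu+J(e+s)\big).$$

Compare the shifted run from $u$ with the unshifted run from $u+\zeta$. The first vector transmitted in the shifted run is larger by $(L^+)^{1/2}\zeta_r$, and the second vectors agree. Hence the final states agree. By Lemma 1(i), (H2) holds with a constant $\Lambda\ge\max\{1,\|J\|\}$ that depends only on $\mathcal G$. Also, $\dim\mathcal H\le2nN-1$.

**Proof of Theorem 2.** At a saddle point, $\mathcal E_{\alpha^*}(x)\ge\frac c2x^TLx\ge0$. Thus (4) gives (H1), with $\bar u$ the state of $(x^*,\alpha^*)$. By (5), the function $h=(\mathcal E_{\alpha^*}\circ X)/(2cnE)$ satisfies (7) with $k_0=0$. Apply Theorem 4 at $u=0$, noting that $\|\bar u\|=R$. ∎

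We use two facts from [18, Theorems 8.7, 9.3 and 27.2]. The recession function of a proper sum of closed convex functions is the sum of their recession functions. A closed proper convex function has a nonempty bounded set of minimizers exactly when it has no direction of recession, and then all its sublevel sets are bounded.

**Proof of Theorem 1(a).** For $\gamma\ge c$, let $f^{(\gamma)}(x)=f(x)+\frac\gamma2x^TLx$. A direction of recession of $f^{(\gamma)}$ would lie in $\ker L$ and give one of $F$. Hence $f^{(\gamma)}$ has a minimizer $x_\gamma$. All these minimizers lie in the bounded set $\{f^{(c)}\le f^*\}$, on which $f$ is bounded below. Therefore $Lx_\gamma\to0$, and lower semicontinuity gives

$$\liminf_{\gamma\to\infty}f(x_\gamma)\ge f^*.\tag{12}$$

*An approximate multiplier.* Since $-\gamma Lx_\gamma\in\partial f(x_\gamma)$, we have $f(x)+\langle\gamma Lx_\gamma,x\rangle\ge f(x_\gamma)$ for all $x$. By (12), for each $\sigma$ there is $\alpha\in\operatorname{ran}L$ such that

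$$\mathcal E_\alpha(x)+\tfrac c2\sigma^2\ge\tfrac c2x^TLx\ge0\quad\text{for all }x.\tag{13}$$

Fix $x^*\in\mathcal X$, and let $\bar u$ and $\bar u_0$ be the states of $(x^*,\alpha)$ and $(x^*,0)$. By (4) and (13), (H1) holds at $\bar u$, with $\Lambda$ independent of $\sigma$.

*An error bound.* Fix $\epsilon>0$. The compact sets

$$\{x:\operatorname{dist}(x,\mathcal X)=\epsilon,\ f^{(\gamma)}(x)\le f^*+1/\gamma\}$$

decrease with $\gamma$ and have empty intersection, so one of them is empty. Thus, for some $\eta>0$ and all large $\gamma$, we have $f^{(\gamma)}\ge f^*+\eta$ at distance $\epsilon$ from $\mathcal X$. By convexity, $f^{(\gamma)}(x)-f^*\ge\eta\operatorname{dist}(x,\mathcal X)/\epsilon$ at larger distances.

By (12), we can fix such a $\gamma$ with $f^{(\gamma)}\ge f^*-\eta$ everywhere. Both $\gamma$ and $\eta$ are independent of $\sigma$. For all $x$, using (13) in the second step,

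$$\operatorname{dist}(x,\mathcal X)\le2\epsilon+\frac\epsilon\eta\big(f^{(\gamma)}(x)-f^*\big)\le2\epsilon+\frac\epsilon\eta\Big[\mathcal E_0(x)+\frac\gamma c\Big(\mathcal E_\alpha(x)+\frac c2\sigma^2\Big)\Big].$$

*Conclusion.* Apply (5) to both $\mathcal E_0$ and $\mathcal E_\alpha$, and put $k_0=\|\bar u-\bar u_0\|^2/\sigma^2$. For a constant $B_\epsilon$ independent of $\sigma$,

$$\sum_{j<k}\mathbb E_u\operatorname{dist}(X(u^j),\mathcal X)\le\Big(B_\epsilon+\frac{2\epsilon}{\sigma^2}\Big)\big(\|u-\bar u\|^2+(k+k_0)\sigma^2\big).$$

Theorem 4 now shows that $\mathbb E\operatorname{dist}(x^k,\mathcal X)$ is bounded in $k$, with upper limit at most $C(B_\epsilon\sigma^2+2\epsilon)$. Here $C$ is independent of $\sigma$ and $\epsilon$. Let $\sigma\to0$ and then $\epsilon\to0$. ∎

**Proof of Theorem 1(b).** Now $F$ has a direction of recession $\tilde v\ne0$. Put $v=(\tilde v;\dots;\tilde v)$. The recession function of $f$ is nonpositive at $v$, so every subgradient $g$ of $f$ satisfies $\langle g,v\rangle\le0$.

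Since $Qv=2Dv$ and $\langle\alpha^k,v\rangle=0$, (2) gives $\langle Dv,x^{k+1}-\hat x^k\rangle\ge0$. Summing over the iterations,

$$\|x^{k+1}\|\ge\sigma S_k,\qquad S_k=\sum_{j\le k}\langle Dv,e^j\rangle/\|Dv\|.$$

The process $S_k$ is a centered random walk with unit variance increments. It is almost surely unbounded above, and $\mathbb E\max\{S_k,0\}\sim\sqrt{k/(2\pi)}$. ∎

## Appendix D: Proof of Proposition 1

The subdifferential sum rule [18, Theorem 23.8] gives a saddle point. Choose $x^\circ\in\ker L$ such that $f\le M$ on a ball of radius $\epsilon$ around $x^\circ$. At any saddle point with $\alpha^*\ne0$,

$$M\ge f(x^\circ-\epsilon\alpha^*/\|\alpha^*\|)\ge f^*+\epsilon\|\alpha^*\|.$$

Thus the set of fixed points of $T$ is nonempty and bounded. Take a fixed point $\bar u$, and a sphere centered at $\bar u$ that contains no fixed point. By firm nonexpansiveness and compactness, $\|Tu-\bar u\|\le\|u-\bar u\|-\eta$ on the sphere, for some $\eta>0$. Nonexpansiveness along rays extends this inequality to the exterior of the sphere.

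Let $W(u)=\cosh(\theta\|u-\bar u\|)$. Then $\|\nabla^2W\|\le\theta^2W$ and $W(y+\xi)\le W(y)e^{\theta\|\xi\|}$. For small $\theta$, Taylor's formula gives

$$\mathbb E_uW(u^1)\le(1+C\theta^2)e^{-\theta\eta}W(u)+C.$$

The coefficient is less than one for small $\theta$, so $\mathbb EW(u^k)$ is bounded. The claim follows because $X$ is Lipschitz. ∎

## Appendix E: Proof of Theorem 3

In the example, two multiplier coordinates wander inside a parabola. The restoring force on one primal coordinate vanishes at its boundary. We compute how often the multipliers approach the boundary by stochastic averaging with occupation measures, in the manner of [19].

**Construction.** Choose $\nu_1,\dots,\nu_N\in\mathbb R^{N-1}$ that span the space and sum to zero. Any $N-1$ of them form a basis. Scale them so that $\|\nu_1\|=1$, let $\nu\in\operatorname{ran}L$ be their concatenation, and put

$$\lambda=\frac{\|\nu\|^2}{\nu^TL^+\nu},\qquad\kappa=\frac{\sum_id_i^2}{E\lambda}.$$

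Spanning families are dense in $\operatorname{ran}L$, so $\lambda$ can be arbitrarily close to $\lambda_{\max}$. For $N=2$ the two are equal. It therefore suffices to prove divergence for $p=1+\kappa$.

Write $x_i=(\mathbf a_i,\mathbf b_i,t_i)\in\mathbb R^{N-1}\times\mathbb R^{N-1}\times\mathbb R$. For $i\ge2$, let $f_i$ be the indicator function of $\langle\nu_i,\mathbf a_i\rangle=\langle\nu_i,\mathbf b_i\rangle=0$. At node 1, use the coordinates $a=\langle\nu_1,\mathbf a_1\rangle$, $b=\langle\nu_1,\mathbf b_1\rangle$ and $t=t_1$. Let

$$f_1=\begin{cases}2cd_1H(a,b,t)&\text{if }a\le1,\ |b|\le1,\\+\infty&\text{otherwise,}\end{cases}\qquad H(a,b,t)=\max\{|t|,\ b^2/a\}.$$

Here $b^2/a$ is $0$ at $a=b=0$, and $+\infty$ at all other points with $a\le0$. The function $H$ is closed and sublinear. The unique solution is $0$, and $(0,0)$ is a saddle point.

Node $i$ applies the proximal map of $f_i/(2cd_i)$ to block $i$ of $(2cD)^{-1}(cQ\hat x^k-\alpha^k)$. Let $Y^k=(Y_a^k,Y_b^k,Y_t^k)$ be the three distinguished coordinates of this input at node 1. From now on, $(a_k,b_k,t_k)$ denotes the corresponding output, which is part of $x^{k+1}$. Put $q_k=Y_t^k-t_k$. Then $0\le a_k\le1$, $|b_k|\le1$ and $|q_k|\le1$.

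**Step 1: reduction to three variables.** Let $\beta=(2d_1\nu^TL^+\nu)^{-1}$ and $\delta=d_1/(2E)$. Define

$$A_k=\frac\beta c\langle L^+\nu,\alpha^k_{\mathbf a}\rangle,\qquad B_k=\frac\beta c\langle L^+\nu,\alpha^k_{\mathbf b}\rangle,\qquad Z_k=\frac1{2E}\sum_id_i\hat t_i^{\,k}.$$

These are linear functions of $u^k$. By (2),

$$A_{k+1}=A_k+\beta a_k+\xi^A_k,\quad B_{k+1}=B_k+\beta b_k+\xi^B_k,\quad Z_{k+1}=Z_k-\delta q_k+\xi^Z_k .$$

The noise terms are bounded, centered and independent of $u^k$. The first two have variance $\sigma_B^2=\beta^2\sigma^2\|\nu\|^2$, and the third has variance $\sigma_Z^2=\sigma^2\sum_id_i^2/(4E^2)$. With $\tau=\sigma_Z^2/(2\delta)$, we have

$$4\beta\tau/\sigma_B^2=2\kappa.\tag{14}$$

Let $T_0$ be the map obtained when $f_1$ is replaced by the indicator function of $a=b=0$. It is linear and firmly nonexpansive. Hence it preserves the orthogonal complement of its fixed space $\mathcal N$ and has norm less than one there. The difference $T-T_0$ is bounded, because $|a|,|b|,|q|\le1$. As the noise is bounded, $\operatorname{dist}(u^k,\mathcal N)$ is bounded by a constant.

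By Lemma 1(i), $\mathcal N$ consists of the states with $\mathbf a=\mathbf b=0$, equal last coordinates at all nodes, $\alpha_{\mathbf a},\alpha_{\mathbf b}\in\mathbb R\nu$ and $\alpha_t=0$. On $\mathcal N$ we have $Y=(-A,-B,Z)$. Consequently,

$$Y^k=(-A_k,-B_k,Z_k)+O(1).\tag{15}$$

**Step 2: $A_k$ is usually large.** Since $T0=0$, we have $\mathbb E|A_K|=O(\sqrt K)$. Hence $\sum_{k<K}\mathbb Ea_k=O(\sqrt K)$. The function $H$ is nonincreasing in $a$, so $Y_a^k\ge1$ forces $a_k=1$. By (15), $\sum_{k<K}\Pr(A_k\le-M)=O(\sqrt K)$ for large $M$.

The function $\varphi(A)=A+\sqrt{1+A^2}$ is increasing and strictly convex. The conditional mean increment of $\varphi(A_k)$ is therefore at least a positive continuous function of $A_k$. Since $\mathbb E\varphi(A_K)=O(\sqrt K)$, the expected time spent in $[-M,M]$ is also $O(\sqrt K)$. Thus, for every $M$,

$$\frac1K\sum_{k<K}\big(\Pr(A_k\le M)+\mathbb Ea_k\big)\to0.\tag{16}$$

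**Step 3: the proximal step for large $A$.** Let $w(A)\ge1$ be smooth, with $w=1$ for $A\le0$ and $w=2\sqrt A$ for $A\ge1$. Put $\rho=B/w(A)$ and $\ell(\rho)=(1-\rho^2)_+$.

Consider any sequence of states satisfying (15) along which $A\to\infty$, $\rho\to\bar\rho\in[-\infty,\infty]$ and $(t,q)\to(\bar t,\bar q)\in\mathbb R^2$. We claim that

$$|\bar q|\le\ell(\bar\rho),\qquad\bar q\,\bar t=\ell(\bar\rho)|\bar t|,\qquad\text{and}\quad wb\to-2\bar\rho|\bar t|\ \text{ if }|\bar\rho|<1.\tag{17}$$

Set $A'=-Y_a$, $\rho'=-Y_b/(2\sqrt{A'})$, $\tilde a=A'a$ and $\tilde b=\sqrt{A'}\,b$. Then $\rho'\to\bar\rho$, and $(\tilde a,\tilde b,t)$ minimizes

$$H(\tilde a,\tilde b,t)+\tilde a+2\rho'\tilde b+\tfrac12(t-Y_t)^2+\frac{\tilde a^2}{2A'^2}+\frac{\tilde b^2}{2A'}\tag{18}$$

subject to $\tilde a\le A'$ and $|\tilde b|\le\sqrt{A'}$.

Suppose first that $|\bar\rho|<1$. We always have $2|\tilde b|\le H+\tilde a$. Comparison with the point $(0,0,t)$ gives, whenever $|\rho'|<1$,

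$$2|\tilde b|\le H+\tilde a\le\frac{|t|}{1-|\rho'|}.\tag{19}$$

So the minimizers are bounded. By lower semicontinuity, their cluster points minimize the limit of (18), in which the last two terms and the two constraints are absent. For $H>0$,

$$H+\tilde a+2\bar\rho\tilde b\ge(1-\bar\rho^2)H+(\tilde b+\bar\rho H)^2/H .$$

For given $t$, the minimum of the left side is therefore $\ell(\bar\rho)|t|$, attained only at $(\tilde a,\tilde b)=(\bar\rho^2|t|,-\bar\rho|t|)$. Minimizing over $t$ gives $\bar q\in\ell(\bar\rho)\,\partial|\cdot|(\bar t)$, and (17) follows.

Suppose next that $|\bar\rho|\ge1$. We must show that $q\to0$. If $q\ne0$, then $\tilde b^2/\tilde a\le|t|$, since otherwise $H$ is locally constant in $t$. Also $\tilde a\le|\tilde b|$, since (18) is strictly increasing in $\tilde a$ beyond $|\tilde b|$. Hence $\tilde a\le|\tilde b|\le|t|$, and the two constraints are eventually inactive.

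Now perturb the minimizer in the direction $(1,-\operatorname{sgn}\rho',\operatorname{sgn}q)$. By sublinearity of $H$, optimality gives $0\le2-2|\rho'|-|q|+o(1)$. Thus $q\to0$, which completes the proof of (17).

**Step 4: the restoring force.** Suppose, for a contradiction, that $K^{-1}\sum_{k<K}\mathbb E|t_k|^p$ is bounded along a sequence $K\to\infty$. Draw $k$ uniformly from $\{0,\dots,K-1\}$, independently of the noise.

Along a further subsequence, $(\rho_k,t_k,q_k,Z_k)$ converges in law in $[-\infty,\infty]\times\mathbb R^3$ to some $(\rho,t,q,Z)$, with $\mathbb E|t|^p<\infty$. By (15)–(17), almost surely,

$$|t-Z|\le C,\qquad|q|\le\ell(\rho),\qquad qt=\ell(\rho)|t|.\tag{20}$$

Let $\chi$ be continuous on $[-\infty,\infty]$, and let $S_M(Z)=\min\{Z^2,M\}$. The mean increment of $\chi(\rho_k)S_M(Z_k)$ tends to zero by telescoping. The increments of $A_k$ and $B_k$ are bounded, so (16) implies that $\chi(\rho_{k+1})-\chi(\rho_k)\to0$ in probability. Therefore

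$$\mathbb E\big[\chi(\rho)\big(S_M(Z-\delta q+\xi^Z)-S_M(Z)\big)\big]=0,$$

where $\xi^Z$ is an independent copy of the noise term.

The integrand is dominated by $C(1+|Z|)$, uniformly in $M$. Letting $M\to\infty$, we find

$$2\delta\,\mathbb E[qZ\mid\rho]=\sigma_Z^2+\delta^2\,\mathbb E[q^2\mid\rho].$$

By (20), this reads $\ell(\rho)\,\mathbb E[\,|t|\mid\rho\,]=\tau+O(\ell(\rho))$. Since $\tau>0$, we have $|\rho|<1$ almost surely, and

$$\mu(\rho):=\mathbb E[\,|t|\mid\rho\,]=\frac{\tau}{1-\rho^2}+O(1).\tag{21}$$

Fix a Borel version of $\mu$ that satisfies (21) on all of $(-1,1)$.

**Step 5: the law of $\rho$.** Let $\psi$ be smooth, with $\psi'$ compactly supported in $(-1,1)$. Put $\Psi(A,B)=w^2\psi(B/w)$. Then $|\Psi|\le C(1+|A|)$, so $\mathbb E\Psi(A_K,B_K)=o(K)$.

We have $\Psi_B=w\psi'(\rho)$, $\Psi_{BB}=\psi''(\rho)$ and $\Psi_A=O(1)$. The other second derivatives, and all third derivatives, are $O(1/w)$. By Taylor's formula, the mean increment of $\Psi(A_k,B_k)$ given $u^k$ is

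$$\beta w_kb_k\psi'(\rho_k)+\tfrac12\big(\sigma_B^2+\beta^2b_k^2\big)\psi''(\rho_k)+O(a_k+1/w_k).$$

On the support of $\psi'$ we have $w_k|b_k|\le C(1+|t_k|)$. This follows from (19) when $A_k$ is large, and from $|b_k|\le1$ otherwise. The first term is thus uniformly integrable, because $p>1$. The bounded term $b_k^2\psi''(\rho_k)$ tends to zero in probability. Averaging over $k$ and using (16) and (17), we obtain

$$\mathbb E\Big[\tfrac12\sigma_B^2\psi''(\rho)-2\beta\rho\,\mu(\rho)\psi'(\rho)\Big]=0 .$$

In other words, the law $\pi$ of $\rho$ satisfies $\pi'=-(4\beta/\sigma_B^2)\rho\,\mu(\rho)\,\pi$ in the sense of distributions on $(-1,1)$. The right side is a locally finite measure, so $\pi$ has a density. The equation then makes this density locally absolutely continuous. By (14) and (21),

$$\pi(\rho)=\pi(0)\exp\Big(-\int_0^\rho\Big[\frac{2\kappa y}{1-y^2}+O(1)\Big]dy\Big)\ge c_0(1-\rho^2)^\kappa .$$

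Here $c_0>0$, because $\pi$ has total mass one on $(-1,1)$.

Finally, (21) and $p=1+\kappa$ show that $\mu^p\pi$ is at least a positive multiple of $(1-\rho^2)^{-1}$ near $\pm1$. By Jensen's inequality,

$$\mathbb E|t|^p\ge\int_{-1}^1\mu(\rho)^p\,\pi(\rho)\,d\rho=\infty .$$

This contradicts Step 4. Since $|t_k|\le\|x^{k+1}\|$, the theorem follows. ∎

## References

[1] L. Majzoobi, F. Lahouti, and V. Shah-Mansouri, "Analysis of distributed ADMM algorithm for consensus optimization in presence of node error," arXiv:1901.02436, 2019.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

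[4] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 1992.

[5] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links, Part I," *IEEE Trans. Signal Process.*, 2008.

[6] S. Zhu and B. Chen, "Quantized consensus by the ADMM: Probabilistic versus deterministic quantizers," arXiv:1502.01053, 2015.

[7] Q. Li, B. Kailkhura, R. Goldhahn, P. Ray, and P. K. Varshney, "Robust decentralized learning using ADMM with unreliable agents," arXiv:1710.05241, 2017.

[8] N. Hermer, D. R. Luke, and A. Sturm, "Nonexpansive Markov operators and random function iterations for stochastic fixed point problems," arXiv:2205.15897, 2022.

[9] E. K. Ryu, Y. Liu, and W. Yin, "Douglas–Rachford splitting and ADMM for pathological convex optimization," arXiv:1801.06618, 2018.

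[10] M. Bravo and R. Cominetti, "Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds," arXiv:2208.04193, 2022.

[11] R. Tamizholi, S. Chandak, and R. Singh, "Optimal last-iterate bounds for nonexpansive stochastic approximation," arXiv:2611.13846, 2026.

[12] G. Beretta, T. Cesari, R. Colomboni, and A. Paudice, "New bounds for the last iterate of the stochastic subgradient method," arXiv:2606.24879, 2026.

[13] T. Cesari and R. Colomboni, "Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes," arXiv:2612.11644, 2026.

[14] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, 1982.

[15] M. Arnaudon, A. Thalmaier, and F.-Y. Wang, "Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below," *Bull. Sci. Math.*, 2006.

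[16] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," in *Proc. FOCS*, 2018.

[17] T.-H. H. Chan, H. Xie, and M. Zhao, "Privacy amplification by iteration for ADMM with (strongly) convex objective functions," in *Proc. AAAI*, 2024.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[19] T. G. Kurtz, "Averaging for martingale problems and stochastic approximation," in *Applied Stochastic Analysis*. Springer, 1992.
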